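# Decoding QUINT: The dimension threshold of every network motif

Claude

*Autonomous unpublished manuscript*

**Abstract.** QUINT hashes the $n$ nodes of a network into $d$ bins and represents each node by the set of bins that contain its neighbors. We ask how fast $d$ must grow before a given structure can be read from this embedding by any decoder, and we answer the question for networks of bounded degree. For every connected motif $H$ other than a star, the number of copies of $H$ can be estimated with error $o(n)$ if and only if $d/n^{\gamma(H)}\to\infty$. The exponent $\gamma(H)<1/2$ is an explicit minimum over vertex covers of a maximum over their partitions. The same formula gives the optimal error, up to constant factors, whenever that error is polynomially larger than $\sqrt n$. As consequences, the global clustering coefficient can be estimated at a dimension independent of $n$, while the fifth spectral moment has threshold $n^{1/4}$ and the $k$-th has threshold $n^{1/2-1/k}$ for $k\ge6$. Deciding whether two nodes are within distance $k\ge3$ has threshold $n^{1/2-1/(2k)}$.

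## 1 Introduction

A hashing-based node embedding replaces the edge list of a network by a short sketch of every neighborhood. In QUINT, introduced by Bera, Pratap, Verma, Sen and Chakraborty [1], one random map sends the nodes to $d$ bins, and each node records which bins contain a neighbor. Bera et al. show that a dimension independent of the network size suffices to estimate a degree, test an edge, or estimate the number of common neighbors of two nodes. They ask which other structural features can be estimated, and they conjecture that the global clustering coefficient is one.

Those three tasks only read the sketches of nodes named in the query. A longer path or a cycle passes through nodes that the decoder must find, and each bin holds about $n/d$ candidates. This suggests a quantitative question: *at what dimension, as a function of $n$, does a given structure become visible?*

**Major contributions:** We answer this question with an estimator and a matching lower bound that holds for all decoders.

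**(i) A threshold for every motif.** The count of a connected motif $H$ other than a star is recoverable exactly when $d/n^{\gamma(H)}\to\infty$ (Theorem 11). Some values of the exponent follow.

| Motif | triangle, $C_4$ | $K_h$, $h\ge4$ | $C_5$ | $C_k$, $k\ge 6$ |
|---|---|---|---|---|
| $\gamma$ | $0$ | $\frac{h-3}{h(h-2)}$ | $\frac14$ | $\frac12-\frac1k$ |

**(ii) Optimal error.** Our estimator is unbiased. At $d=\Theta(n^\beta)$ it determines the optimal error up to constants, whenever that error is polynomially above $\sqrt n$. For triangles and $0<\beta<1/3$, the optimal error is $\Theta(n/d^{3/2})$.

**(iii) Clustering coefficient and spectrum.** We prove the clustering coefficient conjecture of [1], at a dimension depending only on the maximum degree and the accuracy (Corollary 4). The eigenvalue distribution is recoverable exactly when $d\ge n^{1/2-o(1)}$ (Corollary 14).

**(iv) Higher-order proximities.** Unlike distances one and two, distance $k\ge3$ becomes visible only at $d\approx n^{(k-1)/(2k)}$ (Theorem 12).

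**(v) Bits are as good as counters.** Our decoders use only the QUINT bits. Our lower bounds hold even if each node reports its number of neighbors in every bin.

**Organisation:** Section 2 defines the problem and the exponents, and Section 3 reviews related work. Section 4 presents the estimator. Section 5 proves the upper and lower bounds, Section 6 evaluates the exponents, and Section 7 lists open questions.

## 2 Problem statement and background

Let $G$ be a simple undirected network on $[n]$ with adjacency matrix $A$ and maximum degree at most $\psi$, where $\psi\ge2$. Let $\pi:[n]\to[d]$ be uniformly random. The QUINT embedding of a node $x$ is the set $\sigma_x=\pi(N_G(x))$, stored as a $d$-bit vector.

A *decoder* knows $n,d,\psi$ and receives $\pi$ and $\sigma_1,\dots,\sigma_n$. It may be randomized, and its running time is unrestricted. An example is the *edge test* of [1], which accepts $x,y$ if $\pi(x)\in\sigma_y$ and $\pi(y)\in\sigma_x$.

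**Motif recovery problem:** A *motif* is a connected graph $H=(V,E)$ with $h\ge2$ vertices and maximum degree at most $\psi$. Let $\#H(G)$ count the subgraphs of $G$, not necessarily induced, that are isomorphic to $H$. A *motif statistic* is a finite combination $\Phi=\sum_H a_H\,\#H$ over non-isomorphic motifs, and $H$ *occurs* in $\Phi$ if $a_H\ne0$. Define
$$\operatorname{err}(\Phi)=\inf_{\text{decoders }\hat\Phi}\ \max_G\ \big(\mathbb E(\hat\Phi-\Phi(G))^2\big)^{1/2}.$$
Throughout, $\psi$ and $\Phi$ are fixed, and implicit constants may depend on them. Since $\Phi(G)=O(n)$, error $O(n)$ is trivial. We call $\Phi$ *recoverable* at dimension $d=d(n)$ if $\operatorname{err}(\Phi)=o(n)$.

**The exponents:** The *overlap* of finite sets $X_1,\dots,X_k$ is
$$\operatorname{ov}(X_1,\dots,X_k)=\sum_i|X_i|-\Big|\bigcup_iX_i\Big|.$$
An element lying in $t\ge1$ of the sets contributes $t-1$. Hence overlap is *monotone*: enlarging the sets cannot decrease it.

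For $P\subseteq V$, let $N[P]$ consist of $P$ and its neighbors in $H$. For a partition $\mathcal P$ of a vertex cover $U$ of $H$, put
$$\operatorname{ov}(\mathcal P)=\operatorname{ov}\big((N[P])_{P\in\mathcal P}\big)=\sum_{P\in\mathcal P}|N[P]|-h .$$
If $\emptyset\ne J\subsetneq U$, then every edge lies inside $N[J]$ or inside $N[U\setminus J]$. Since $H$ is connected,
$$N[J]\cap N[U\setminus J]\neq\emptyset. \tag{1}$$
Thus $\operatorname{ov}(\mathcal P)\ge1$ when $|\mathcal P|\ge2$, while the one-block partition has overlap $0$. For $\beta\ge0$ define
$$\nu_H(\beta)=\min_U\max_{\mathcal P}\big(|\mathcal P|-\beta\operatorname{ov}(\mathcal P)\big),\qquad 
\gamma(H)=\min_U\max_{|\mathcal P|\ge3}\frac{|\mathcal P|-2}{\operatorname{ov}(\mathcal P)} .$$
Here $U$ ranges over all vertex covers, $\mathcal P$ ranges over partitions of $U$, and an empty maximum is $0$. Equivalently, $\gamma(H)$ is the least $\beta\ge0$ with $\nu_H(\beta)\le2$.

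To interpret these formulas, note that the sketches of a vertex cover see every edge of a copy of $H$. A false copy can be assembled from $|\mathcal P|$ unrelated places in about $n^{|\mathcal P|}$ ways, and it needs $\operatorname{ov}(\mathcal P)$ hash coincidences. False copies can be cancelled in expectation, but they still contribute variance.

## 3 Related work

*Neighborhood sketches.* QUINT applies BinSketch [2] to the rows of $A$. ProbGraph [3] and DegreeSketch [4] estimate triangle counts from neighborhood sketches, but they sum estimated intersections over the true edges. Our decoder has no edge list. Bera et al. also estimate $A^4_{ij}$ by adding $n$ products of pairwise estimates, setting aside the failure probabilities of those estimates. Their additive error $\tilde O(\psi^3)$ is as large as the largest possible entry. Theorem 12 shows that no decoder can tell zero entries from nonzero ones when $d=o(n^{3/8})$.

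*Linear sketches.* Bar-Yossef, Kumar and Sivakumar [5] reduce triangle counting to frequency moments of vertex triples, which is close in spirit to our estimator for triangles. Kane et al. [6] count arbitrary subgraphs with estimators whose false terms cancel in expectation. Kallaugher, Kapralov and Price [7] show that the fractional vertex cover number governs the size of the best linear sketch for a motif in bounded-degree graphs. We borrow their device of planting even or odd edge subsets of the motif. Their sketch is designed for the motif and charged by total size, so their bounds do not determine what a given node embedding retains.

*Random labels.* Mossel and Ross [8] study exact reconstruction of labeled graphs from local neighborhoods. Nerem et al. [9] study how the number of random colors limits message passing networks, and they prove lower bounds for particular graph pairs. A QUINT embedding is one round of such message passing. To our knowledge, thresholds for individual motif counts have not been determined in these models.

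*Tools.* Removing bias by inverting a triangular operator goes back to Goodman [10]. Hiding a record in random background data resembles the privacy blanket of Balle et al. [11]. The function $\tilde w$ in Section 5.2 is a Dilworth truncation [12]. We prove every property of these tools that we use.

## 4 The motif estimator

Fix a vertex cover $U$ of $H$. Put $s=h(\psi+1)$ and assume $d\ge4s^2$.

A *configuration* on $J\subseteq U$ is a list $\xi=(a_u,L_u)_{u\in J}$, where $a_u$ is a label and $L_u$ is a set of at most $\psi$ labels. Functions of configurations are always invariant under bijective renaming of labels. A configuration has at most $s$ labels, so there are finitely many up to renaming.

Applying any map to the labels of $\xi$ gives an *image* of $\xi$. Its *loss* is the decrease in the number of distinct labels. Let $\pi\xi$ be the image under independent uniform hashing into $[d]$. Exposing the hash values one at a time gives
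$$\Pr[\text{loss}\ge j]\le\binom sj(s/d)^j\le(s^2/d)^j. \tag{2}$$
Define $(Tg)(\xi)=\mathbb E\,g(\pi\xi)$. When configurations are ordered by their number of labels, $T$ is triangular with positive diagonal. Hence $T$ is invertible, for every index set $J$.

For a configuration $\xi$ on $U$, let $f(\xi)$ count the injective maps $c$ from $V$ to its labels such that $c(u)=a_u$ and $c(N_H(u))\subseteq L_u$ for all $u\in U$. Note that $f\le\psi^h$.

> **Algorithm 1: Estimate $\#H(G)$.**
> 1. Compute the finite table $g=T^{-1}f$.
> 2. For each $\mathbf x\in[n]^U$, set $Y_{\mathbf x}=g\big((\pi(x_u),\sigma_{x_u})_{u\in U}\big)$.
> 3. Return $\sum_{\mathbf x}Y_{\mathbf x}/|\operatorname{Aut}(H)|$.

Once the sets $\sigma_x$ have been read, the algorithm takes $O(n^{|U|})$ arithmetic operations.

## 5 Analysing the decoders

### 5.1 Estimating motif counts

**Theorem 1.** *Algorithm 1 is unbiased on every $G$. Its variance is at most*
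$$C\max_{\mathcal P}\,n^{|\mathcal P|}d^{-\operatorname{ov}(\mathcal P)},$$
*where $\mathcal P$ ranges over partitions of $U$. For fixed $H$, the constant $C$ is polynomial in $\psi$.*

*Proof.* Let $\xi_{\mathbf x}=(x_u,N_G(x_u))_{u\in U}$. Then $Y_{\mathbf x}=g(\pi\xi_{\mathbf x})$, so $\mathbb EY_{\mathbf x}=f(\xi_{\mathbf x})$. Since $U$ covers all edges, $\sum_{\mathbf x}f(\xi_{\mathbf x})$ counts the injective homomorphisms from $H$ to $G$. This proves unbiasedness. For the variance, put $\theta=4s^2/d\le1$.

**Claim 2.** *We have $|g|\le3\psi^h$. If the restrictions of $\xi$ to the blocks of $\mathcal P$ have pairwise disjoint label sets, then $\mathbb E|g(\pi\xi)|\le4\psi^h\theta^{\operatorname{ov}(\mathcal P)}$.*

*Proof.* Let $\delta(\xi)$ be the least loss of an image of $\xi$ on which $f>0$, with $\delta(\xi)=s$ if there is none. An image $\xi'$ of loss $j$ satisfies $\delta(\xi')\ge\delta(\xi)-j$. Define the norm $\|q\|_*=\max_\xi|q(\xi)|\theta^{-\delta(\xi)}$. By (2),
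$$|(q-Tq)(\xi)|\le\|q\|_*\Big(\frac\theta4\,\theta^{\delta(\xi)}+\sum_{j\ge1}\Big(\frac\theta4\Big)^j\theta^{\delta(\xi)-j}\Big)\le\frac7{12}\|q\|_*\,\theta^{\delta(\xi)} .$$
Thus $g=\sum_{t\ge0}(\mathrm{Id}-T)^tf$ and $\|g\|_*\le\frac{12}5\|f\|_*\le3\psi^h$. Using (2) again,
$$\mathbb E|g(\pi\xi)|\le3\psi^h\theta^{\delta(\xi)}\sum_{j\ge0}4^{-j}=4\psi^h\theta^{\delta(\xi)}.$$

It remains to show $\delta(\xi)\ge\operatorname{ov}(\mathcal P)$. Since $\operatorname{ov}(\mathcal P)\le s$, we may assume that the image under some map $\varphi$ has $f>0$, witnessed by $c$. Let $X_P$ be the label set of block $P$. These sets are disjoint, so the loss is at least the overlap of the sets $\varphi(X_P)$. Each $\varphi(X_P)$ contains $c(N[P])$, and $c$ is injective. By monotonicity, the loss is at least $\operatorname{ov}(\mathcal P)$. ∎

**Claim 3.** *Let $\emptyset\ne J\subsetneq U$, and suppose that $\xi|_J$ and $\xi|_{U\setminus J}$ share no label. Then $g(\pi\xi)$ has mean zero conditionally on the hash values of all labels outside $\xi|_J$.*

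*Proof.* For a configuration $\eta$ on $U\setminus J$ with labels in $[d]$, put $g'(\eta)=\mathbb E\,g(\pi(\xi|_J),\eta)$. Permuting $[d]$ preserves the law of $\pi(\xi|_J)$, so $g'$ is invariant under renaming. Let $\zeta$ combine $\xi|_J$ and $\eta$ on disjoint label sets. Then $(Tg')(\eta)=(Tg)(\zeta)=f(\zeta)$, which is zero by (1). Since $T$ is invertible, $g'=0$. ∎

Now consider a pair $\mathbf x,\mathbf x'$. Join two of its $2|U|$ positions if their nodes have intersecting closed neighborhoods in $G$, and call the connected components *clusters*. Different clusters use disjoint sets of labels.

Suppose that some cluster contains positions of $\mathbf x$ only. If it contains all of them, then $Y_{\mathbf x}$ and $Y_{\mathbf x'}$ are independent. Otherwise Claim 3 gives $\mathbb E[Y_{\mathbf x}Y_{\mathbf x'}]=\mathbb EY_{\mathbf x}=0$. The covariance vanishes in both cases, and likewise with $\mathbf x$ and $\mathbf x'$ exchanged.

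For every remaining pair, each cluster meets $\mathbf x$. The clusters therefore correspond to the blocks of a partition $\mathcal P$ of $U$. Choosing one node per cluster leaves $\psi^{O(1)}$ choices for the rest, so $O(n^{|\mathcal P|})$ pairs give this partition. By Claim 2, each has covariance at most $6\psi^h\,\mathbb E|Y_{\mathbf x}|=O(d^{-\operatorname{ov}(\mathcal P)})$ in absolute value. Summing over $\mathcal P$ proves the theorem. ∎

**Corollary 4.** *If $G$ has $W\ge1$ paths of length two, its global clustering coefficient $3\,\#K_3(G)/W$ can be estimated with mean squared error $O\big(1/(dW)+1/d^3\big)$.*

*Proof.* We may assume that $d$ exceeds any fixed constant. Estimate $\#K_3$ using a two-vertex cover, and estimate $W$ using the middle vertex of the path as the cover.

In both cases $f$ vanishes when some $|L_u|<2$. This property passes to images, so $g$ vanishes there too. Hence only nodes of degree at least two contribute, and there are at most $W$ of them. Moreover, $Y_{\mathbf x}$ is bounded and takes a fixed value unless two of its labels collide, so its variance is $O(1/d)$.

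The preceding proof now gives variance $O(W/d+W^2/d^3)$ for the triangle estimate and $O(W/d)$ for the estimate $\hat W$. Return three times their ratio, clipped to $[0,1]$, or $0$ if $\hat W\le0$. The event $\hat W<W/2$ has probability $O(1/(dW))$. Outside it, the error is $O(1/W)$ times the sum of the two absolute errors. ∎

### 5.2 A lower bound for all decoders

The *record* of a node $x$ consists of $\pi(x)$ and the multiset of hash values of its neighbors. The records determine $\pi$ and the embedding.

**Theorem 5.** *Let $H$ occur in $\Phi$. Fix $\beta\ge0$ and $D\ge1$, and suppose that $\nu=\nu_H(\beta)>1$. For all large $n$ and all $d\le Dn^\beta$,*
$$\operatorname{err}(\Phi)=\Omega\big(\min(n,n^{\nu/2})\big).$$
*This holds even for decoders that receive all records.*

We hide even or odd edge subsets of $H$ in a random background. Lemma 6 bounds the visibility of certain products of signed measures. Lemma 7 expresses the difference between the two cases through such products.

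**The background.** Identify $F\subseteq E$ with the graph on its set of endpoints $V(F)$. Let $\kappa=1/(4h2^{|E|})$. The background $B$ is a disjoint union containing an independent Poisson$(\kappa n)$ number of copies of each nonempty $F\subseteq E$. With probability $1-o(1)$, it has at most $n/2$ nodes.

The *histogram* of a hashed graph counts its non-isolated nodes with each record. Histograms are vectors in an integer lattice, and they add over disjoint unions. We multiply signed measures on this lattice by convolution and write $\|\cdot\|$ for the $\ell_1$ norm. This norm is submultiplicative, and point masses are invertible.

Let $Q$ be the law of the histogram of $B$. For $c:V\to[d]$, let $m_F^c$ be the point mass at the histogram of $F$ hashed by $c$. Thus $m^c_\emptyset=1$. Put
$$\Delta^c_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}m^c_{F'} .$$

**Lemma 6.** *Fix the values of $c$ on a set $R\subseteq V$, and let $\mathbb E_R$ average over its other values. For fixed $k\ge1$ and nonempty $F_1,\dots,F_k\subseteq E$, repetitions allowed,*
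$$\Big\|Q\,\mathbb E_R\prod_{i=1}^k\Delta^c_{F_i}\Big\|^2=O\big(d^{\operatorname{ov}(R,V(F_1),\dots,V(F_k))}\,n^{-k}\big).$$

*Proof.* Each $\Delta^c_{F_i}$ is a signed sum of terms $m^c_{F'}-1$ with $\emptyset\ne F'\subseteq F_i$. By monotonicity of overlap, it suffices to treat $\prod_i(m^c_{F_i}-1)$.

Split $B$ into $k$ independent parts, each with Poisson parameter $\kappa n/k$. For $a:V(F_i)\to[d]$, let $Z_{i,a}$ count the copies of $F_i$ added to the $i$-th part that receive hash values $a$. These variables are independent and Poisson, with means $\lambda_i=\kappa n/(kd^{|V(F_i)|})$.

For a Poisson$(\lambda)$ variable $Z$ and bounded $\phi$,
$$\mathbb E[\phi(Z+1)-\phi(Z)]=\mathbb E[\phi(Z)(Z/\lambda-1)].$$
Apply this once in each part. The measure $Q\prod_i(m^c_{F_i}-1)$ gives a set $X$ the mass $\mathbb E[\mathbf 1\{\text{histogram of }B\in X\}\,\Lambda_c]$, where
$$\Lambda_c=\prod_i\big(Z_{i,\,c|_{V(F_i)}}/\lambda_i-1\big).$$
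By Cauchy–Schwarz, the squared norm in question is at most $\mathbb E(\mathbb E_R\Lambda_c)^2$.

Now $\mathbb E[\Lambda_c\Lambda_{c'}]$ equals $\prod_i\lambda_i^{-1}$ if $c$ and $c'$ agree on $\bigcup_iV(F_i)$, and equals zero otherwise. Two independent extensions from $R$ agree there with probability $d^{-|\bigcup_iV(F_i)\setminus R|}$. Multiplying these quantities gives the bound. ∎

**Factorisation into stars.** Here a *star* is a nonempty subset of $E$ whose edges have a common endpoint. For any $S\subseteq E$, define the point mass
$$y^c_S=\prod_{F\subseteq S}(m^c_F)^{(-1)^{|S\setminus F|}}.$$
Möbius inversion gives $m_F^c=\prod_{S\subseteq F}y_S^c$.

The contribution of a vertex $v$ to the histogram of $F$ depends only on the edges of $F$ at $v$. It cancels in the definition of $y_S^c$ unless every edge of $S$ contains $v$. Thus $y^c_S=1$ unless $S$ is a star.

Introduce one variable $z_S$ for each star, and define polynomials
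$$m_F=\prod_{\text{stars }S\subseteq F}(1+z_S),\qquad \Delta_F=\sum_{\mathcal S:\ \bigcup\mathcal S=F}\ \prod_{S\in\mathcal S}z_S .$$
The sum is over sets $\mathcal S$ of stars, which we call *families*. We have $m_F=\sum_{F'\subseteq F}\Delta_{F'}$. Substituting $z_S=y^c_S-1$ turns these polynomials into $m^c_F$ and $\Delta^c_F$.

Give each nonempty $F\subseteq E$ the *weight* $w(F)=\beta|V(F)|-1$. Call a star $S$ *light* if $w(S)<0$, and *heavy* otherwise. If $S$ is light and $F\neq\emptyset$, then
$$w(F)+w(S)=w(F\cup S)+\beta|V(F)\cap V(S)|-1\le w(F\cup S). \tag{3}$$

Let $I$ be the ideal generated by the $z_S$ with $S$ light. Substars of light stars are light, and every monomial of $\Delta_S-z_S$ involves a proper substar of $S$. By induction on $|S|$, the polynomials $\Delta_S$ with $S$ light also generate $I$.

**Lemma 7.** *For every $M\ge1$, the polynomial $\Delta_E$ is congruent modulo $I^M$ to a linear combination of products $\Delta_{F_1}\cdots\Delta_{F_k}$, where the $F_i$ are nonempty,*
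$$\bigcup_iF_i=E\qquad\text{and}\qquad\sum_iw(F_i)\le\beta h-\nu .$$

*Proof.* The weight of a partition of a family $\mathcal S$ is the sum of $w(\bigcup\mathcal B)$ over its blocks $\mathcal B$. Let $\tilde w(\mathcal S)$ be the least such weight, with $\tilde w(\emptyset)=0$. Call a partition *best* if it has least weight and, subject to that, fewest blocks. Merging $j$ blocks whose vertex sets are $X_1,\dots,X_j$ changes the weight by
$$j-1-\beta\operatorname{ov}(X_1,\dots,X_j). \tag{4}$$
In a best partition, this is strictly positive whenever $j\ge2$.

**Claim 8.** *If $\mathcal B_1,\dots,\mathcal B_t$ is a best partition of $\mathcal S$ and $\mathcal S'\subseteq\mathcal S$, then $\tilde w(\mathcal S')=\sum_i\tilde w(\mathcal S'\cap\mathcal B_i)$.*

*Proof.* The inequality $\le$ is immediate. Take a least-weight partition of $\mathcal S'$, and suppose that a block $\mathcal B$ meets exactly $j\ge2$ of the $\mathcal B_i$. Expression (4) is positive for those $j$ blocks. By monotonicity, it is also positive for their intersections with $\mathcal B$. Splitting $\mathcal B$ therefore lowers the weight, a contradiction. Hence every block lies within one $\mathcal B_i$, which gives $\ge$. ∎

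Let $\Gamma_F$ be the part of $\Delta_F$ that involves only heavy stars, with $\Gamma_\emptyset=1$.

**Claim 9.** *Each $\Gamma_F$ is a sum of products $\prod_i\Gamma_{F_i}$ whose sets $F_i$ are nonempty and have union $F$. Each product has a witness: a family $\mathcal S$ of heavy stars with union $F$ and $\tilde w(\mathcal S)=\sum_iw(F_i)$.*

*Proof.* We use induction on $|F|$, starting with the empty product for $F=\emptyset$. Let $\mathcal H_F$ be the family of all heavy stars contained in $F$. If its union is not $F$, then $\Gamma_F=0$. Otherwise take a best partition $\mathcal B_1,\dots,\mathcal B_t$ of $\mathcal H_F$. If $t=1$, the single factor $\Gamma_F$ has witness $\mathcal H_F$.

Suppose $t\ge2$, and put $E_i=\bigcup\mathcal B_i$. If a heavy star $S\subseteq E_i$ belonged to $\mathcal B_j$ with $j\ne i$, then
$$\beta|V(E_i)\cap V(E_j)|\ge\beta|V(S)|\ge1,$$
contradicting the positivity of (4). Hence $\mathcal B_i=\mathcal H_{E_i}$, and in particular $E_i\ne F$. Sorting each subfamily of $\mathcal H_F$ by blocks gives
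$$\Gamma_F=\sum_{\substack{F_i\subseteq E_i\\ F_1\cup\dots\cup F_t=F}}\Gamma_{F_1}\cdots\Gamma_{F_t}.$$
Expand each factor by induction. A witness from the $i$-th factor lies in $\mathcal B_i$. By Claim 8, the union of these witnesses is a witness for the whole product. ∎

**Claim 10.** *Let $q=\Gamma_F$ with $F\neq\emptyset$, or let $q=z_F$ with $F$ a light star. Modulo $I^M$, $q$ is a linear combination of products $\prod_i\Delta_{F_i}$ with nonempty $F_i$, $\bigcup_iF_i=F$ and $\sum_iw(F_i)\le w(F)$.*

*Proof.* Work modulo $I^M$. For light $S$, the element $m_S-1=\sum_{\emptyset\ne S'\subseteq S}\Delta_{S'}$ lies in $I$. A truncated geometric series therefore expresses $m_S^{-1}$ as a polynomial in the $\Delta_{S'}$ with $S'$ light. Since $1+z_S=\prod_{S'\subseteq S}m_{S'}^{\pm1}$, both $z_S$ and $(1+z_S)^{-1}$ are such polynomials too. Moreover,
$$\sum_{F'\subseteq F}\Gamma_{F'}=\Big(\sum_{F'\subseteq F}\Delta_{F'}\Big)\prod_{\text{light }S\subseteq F}(1+z_S)^{-1}.$$

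Define the *support* of a monomial in the variables $z_S$ as the union of its stars. Since $I^M$ is spanned by monomials, a congruence stays true when we keep only the monomials of support $F$. Every monomial of $\Gamma_{F'}$ has support $F'$, and every monomial of $\prod_i\Delta_{F_i}$ has support $\bigcup_iF_i$.

Keeping support $F$ thus expresses $q$ through products with union $F$. In each product, all but at most one of the $F_i$ are light stars. Repeated use of (3) bounds the total weight by $w(F)$. ∎

To finish, separate heavy and light stars:
$$\Delta_E=\sum_{F,\mathcal L}\Gamma_F\prod_{S\in\mathcal L}z_S,$$
where $\mathcal L$ is a family of light stars and $F\cup\bigcup\mathcal L=E$. Apply Claim 9 and then Claim 10. Each resulting product has union $E$ and total weight at most
$$\tilde w(\mathcal S)+\sum_{S\in\mathcal L}w(S)=\tilde w(\mathcal S\cup\mathcal L),$$
for some heavy family $\mathcal S$ with union $F$. The equality holds because, by (3), splitting a light star off a block never increases the weight.

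Choose a centre for each star of $\mathcal S\cup\mathcal L$. The centres form a vertex cover $U$. Any partition $\mathcal P$ of $U$ groups the stars by their centres, with weight at most
$$\sum_{P\in\mathcal P}(\beta|N[P]|-1)=\beta h-\big(|\mathcal P|-\beta\operatorname{ov}(\mathcal P)\big).$$
By the definition of $\nu$, some $\mathcal P$ makes this at most $\beta h-\nu$. ∎

*Proof of Theorem 5.* We first show that, for uniform $c$,
$$\|Q\,\mathbb E_c\Delta^c_E\|=O(n^{-\nu/2}). \tag{5}$$
Apply Lemma 7, whose expansion does not depend on $n$, $d$ or $c$. By Lemma 6 with $R=\emptyset$, each product contributes a measure of squared norm
$$O\big(n^{\sum_iw(F_i)-\beta h}\big)=O(n^{-\nu}).$$

If there are no light stars, there is no remainder. Otherwise choose $\alpha>0$ with $w(S)\le-\alpha$ for all light $S$, and take $M\ge\nu/\alpha$. Each term of the remainder is a fixed polynomial times $M$ factors $\Delta_S$ with $S$ light. After substitution the polynomial has norm $O(1)$, because $\|y_S^c-1\|\le2$. By Lemma 6 with $R=V$, the term times $Q$ has squared norm $O(n^{-\alpha M})$ for every $c$. This proves (5).

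Let $r=\lfloor\varepsilon\min(n,n^{\nu/2})\rfloor$ for a small constant $0<\varepsilon\le1/(2h)$. For $b\in\{0,1\}$, form $G_b$ from $B$ and $r$ further disjoint graphs. Each is an independent uniform choice among the $F\subseteq E$ with $|E\setminus F|\equiv b\pmod2$. Add isolated nodes to reach $n$ nodes, and name all nodes uniformly at random. If there are already more than $n$ nodes, which has probability $o(1)$, use the empty network instead.

Let $\mu_b$ be the histogram law of one planted graph. Then $\mu_0-\mu_1=2^{1-|E|}\mathbb E_c\Delta_E^c$. For small $\varepsilon$, telescoping and (5) give
$$\|Q\mu_0^r-Q\mu_1^r\|\le r\|Q(\mu_0-\mu_1)\|\le1 .$$
In both cases, the list of records can be generated from the histogram by adding isolated nodes with uniform hash values and shuffling. The two input laws therefore have total variation distance at most $1/2+o(1)$.

On the other hand, $\sum_{F\subseteq E}(-1)^{|E\setminus F|}\#H'(F)$ counts the copies of a motif $H'$ in $H$ that use every edge. It is $1$ if $H'\cong H$ and $0$ otherwise. Since $\Phi$ is additive over disjoint unions, its means in the two cases, before the replacement by the empty network, differ by $\rho=|a_H|2^{1-|E|}r$. Its variances are $O(n)=o(\rho^2)$, because $\nu>1$. Thus $\Phi(G_b)$ lies within $\rho/4$ of the corresponding mean with probability $1-o(1)$.

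Suppose that a decoder had error below $\rho/4$ with probability at least $0.9$ on every network. It would identify $b$ with probability at least $0.9-o(1)$, contradicting the total variation bound. Hence $\operatorname{err}(\Phi)=\Omega(\rho)$. ∎

### 5.3 The dimension threshold

**Theorem 11.**

1. *If $d=\Theta(n^\beta)$ with $\beta>0$ and $\nu_H(\beta)>1$, then $\operatorname{err}(\#H)=\Theta\big(\min(n,n^{\nu_H(\beta)/2})\big)$.*
2. *Suppose that some motif other than a star occurs in $\Phi$, and let $\gamma$ be the largest $\gamma(H)$ among the motifs that occur. Then $\Phi$ is recoverable if and only if $d/n^{\gamma}\to\infty$.*

*Proof.* The first part combines Theorem 5, Theorem 1 with the best cover, and the trivial bound $O(n)$.

For the second part, let $d=\omega n^\gamma$ with $\omega\to\infty$. For each motif that occurs, use a cover attaining $\gamma(H)$. In Theorem 1, the one-block partition contributes $n$, and every other partition contributes at most $n^2/\omega$. Hence the error is $o(n)$.

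Conversely, suppose that $d\le Dn^\gamma$ for infinitely many $n$. Stars have exponent $0$, so some non-star $H$ that occurs has $\gamma(H)=\gamma$. Its vertex covers have size at least two, so $\nu_H(0)\ge2$. Continuity gives $\nu_H(\gamma)=2$. By Theorem 5, the error is $\Omega(n)$ along this subsequence. ∎

### 5.4 Estimating higher-order proximities

**Theorem 12.** *Fix $k\ge3$, put $\beta=(k-1)/(2k)$, and let $i\neq j$ be given nodes.*

1. *If $d/n^\beta\to\infty$, a decoder decides whether $\operatorname{dist}_G(i,j)\le k$ with success probability $1-o(1)$, uniformly in $G$.*
2. *If $d/n^\beta\to0$, no decoder distinguishes $\operatorname{dist}_G(i,j)=k$ from $\operatorname{dist}_G(i,j)=\infty$ with worst-case success probability above $1/2+o(1)$, even given all records.*

*Proof of the first part.* Accept if there is a sequence $i=x_0,\dots,x_\ell=j$ with $\ell\le k$ whose hash values are distinct and whose consecutive nodes pass the edge test. A true path of length at most $k$ qualifies with probability $1-O(1/d)$.

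Suppose that $\operatorname{dist}_G(i,j)>k$. Cluster the positions of a candidate sequence of distinct nodes as in Theorem 1. Merge the clusters of positions $0$ and $\ell$ into a root cluster. If $p$ other clusters remain, then $O(n^p)$ sequences give this partition $\mathcal P$. When $p=0$, each of these $O(1)$ sequences contains a non-edge, which passes the test with probability at most $\psi/d$.

Let $p\ge1$, and regard the positions as the vertices of a path. There are at most $d^{\ell+1}$ choices of distinct hash values for the positions. For each choice, a cluster $P$ must exhibit $|N[P]|$ prescribed values among $O(1)$ nodes, independently of the other clusters. The sequence therefore qualifies with probability $O(d^{-\operatorname{ov}(\mathcal P)})$, where $\operatorname{ov}(\mathcal P)=\sum_P|N[P]\setminus P|$.

Every non-root cluster contributes at least two to this sum. The root cluster is adjacent to the first and last positions outside it, so it also contributes at least two unless these coincide. Thus $\operatorname{ov}(\mathcal P)\ge2p+2$, or else $p=1$ and $\operatorname{ov}(\mathcal P)=3$. The probability of accepting is
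$$O\Big(\frac1d+\frac n{d^3}+\sum_{p=1}^{k-1}\frac{n^p}{d^{2p+2}}\Big)=o(1). \qquad ∎$$

*Proof of the second part.* Let $H$ be the path $v_0\cdots v_k$, and let $R=\{v_0,v_1,v_{k-1},v_k\}$. Add to the background $B$ one copy of $F$, where either $F=E$ or $F=\{v_0v_1,v_{k-1}v_k\}$. Name its vertices $v_0,v_k$ as $i,j$. Pad the network and name the other nodes at random as before. The distance from $i$ to $j$ is $k$ in the first case and infinite in the second.

In both cases the records of $i$ and $j$ are the same function of $c|_R$. Up to an event of probability $o(1)$, the input can therefore be generated by one procedure from $c|_R$ and the histogram. It suffices to show that $\|Q\,\mathbb E_R(m_F^c-1)\|=o(1)$ for both choices of $F$, uniformly in $c|_R$.

Since $1/3\le\beta<1/2$, the light stars are the single edges. Let $S_u$ be the two-edge star centred at $v_u$. Then
$$m_F\equiv\prod_{S_u\subseteq F}(1+\Delta_{S_u})\pmod I .$$
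By Lemma 6 with all hash values fixed, the remainder contributes norm $O(d/\sqrt n)=o(1)$.

Consider a product of $p\ge1$ distinct factors $\Delta_{S_u}$. Let $t$ be the number of vertices among $v_2,\dots,v_{k-2}$ that these stars touch. The overlap in Lemma 6 is $3p-t$. If some vertex in that range is untouched, moving each centre one step towards it gives $p$ distinct touched vertices in the range, so $t\ge p$. Otherwise $t=k-3$.

In both cases $3p-t\le p/\beta$, where the second case uses $p\le k-1$. The squared norm of this term is therefore $O((d^{1/\beta}/n)^p)=o(1)$. ∎

In the two cases above, $A^k_{ij}$ equals $1$ and $0$ respectively. In particular, telling whether $A^4_{ij}=0$ requires $d=\Omega(n^{3/8})$.

## 6 Evaluation of the exponents

**Lemma 13.**

1. *Every motif satisfies $\gamma(H)\le\frac12-\frac1{2(h-1)}$.*
2. *If a closed walk of length $k$ uses every edge of $H$, then $\gamma(H)\le\frac12-\frac1k$.*
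3. *The values in the table of Section 1 hold.*

*Proof.* Take $U=V$ and a partition into $p\ge3$ blocks. Let $e$ be the number of pairs of adjacent blocks. Then
$$\operatorname{ov}(\mathcal P)=\sum_P|N[P]\setminus P|\ge2e\ge2(p-1).$$
The ratio in the definition of $\gamma$ is thus at most $\frac12-\frac1{2(p-1)}$, which proves the first part.

For the second part, note that $p\le k$. If $e\ge p$, the ratio is at most $\frac12-\frac1p$. Otherwise the blocks form a tree. The walk crosses each edge of this tree at least twice, so $2(p-1)\le k$.

For the third part, $K_3$ and $C_4$ have vertex covers of size two, so their exponents are $0$. In $K_h$, a partition into $p$ blocks has ratio $(p-2)/((p-1)h)$. This increases with $p$, and the smallest cover has $h-1$ vertices.

In $C_k$, splitting a cover of size $p$ into singletons gives ratio $(p-2)/(3p-k)$. For $k\ge6$ this is non-increasing in $p$, so it is at least $(k-2)/(2k)$, matching the second part. For $k=5$ it is at least $1/4$. A cover of size three attains that value, because it has no other partition into three or more blocks. ∎

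**Corollary 14.** *For $k\ge3$, $\operatorname{tr}A^k$ is recoverable if and only if $d/n^{\gamma_k}\to\infty$, where*
$$\gamma_3=\gamma_4=0,\qquad\gamma_5=\tfrac14,\qquad\gamma_k=\tfrac12-\tfrac1k\quad(k\ge6).$$
*The empirical eigenvalue distribution of $A$ can be estimated with expected Wasserstein-1 error $o(1)$, uniformly in $G$, if and only if $\liminf\log d/\log n\ge1/2$.*

*Proof.* The motifs that occur in $\operatorname{tr}A^k$ are those whose edges are covered by a closed walk of length $k$. They include $C_k$. For $k\le5$, all except $C_5$ have a vertex cover of size at most two: they are the edge, the two-edge path, the triangle, $C_4$, and the triangle with a pendant edge. Theorem 11 and Lemma 13 give the first statement.

All eigenvalues lie in $[-\psi,\psi]$. On distributions over this interval, every moment is Lipschitz in Wasserstein-1 distance. Since $\gamma_k\to1/2$, the condition is necessary.

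Conversely, the condition makes every fixed moment recoverable. Distributions on the interval form a compact set and are determined by their moments. Hence, for every $\varepsilon>0$, sufficiently accurate values of finitely many moments determine the distribution to within $\varepsilon$. Letting $\varepsilon$ tend to zero slowly completes the proof. ∎

## 7 Conclusion and open questions

For networks of bounded degree, we determined the dimension at which each motif count other than a star count can be read from a QUINT embedding. A dimension independent of $n$ gives any prescribed accuracy $\varepsilon n$ exactly for the motifs with a vertex cover of size at most two. Every other motif requires a power of $n$, and dimension $\sqrt n$ suffices for all of them.

The lower bounds concern the number of possible hash values of a node. They apply to a $d$-bit Bloom filter with $t$ independent hash functions after replacing $d$ by $d^t$. We do not know whether such filters attain the resulting thresholds.

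Two further questions remain. When $\nu_H(\beta)=1$, we prove error $O(\sqrt n)$ but do not determine the optimal rate. Our matching bounds also keep $\psi$ fixed, and it would be useful to know how the thresholds change for networks with heavy-tailed degrees.

## References

[1] D. Bera, R. Pratap, B. D. Verma, B. Sen and T. Chakraborty, "QUINT: Node embedding using network hashing," arXiv:2109.04206, 2021.

[2] R. Pratap, D. Bera and K. Revanuru, "Efficient sketching algorithm for sparse binary data," ICDM, 2019.

[3] M. Besta et al., "ProbGraph: High-performance and high-accuracy graph mining with probabilistic set representations," arXiv:2208.11469, 2022.

[4] B. W. Priest, "DegreeSketch: Distributed cardinality sketches on massive graphs with applications," arXiv:2004.04289, 2020.

[5] Z. Bar-Yossef, R. Kumar and D. Sivakumar, "Reductions in streaming algorithms, with an application to counting triangles in graphs," SODA, 2002.

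[6] D. M. Kane, K. Mehlhorn, T. Sauerwald and H. Sun, "Counting arbitrary subgraphs in data streams," ICALP, 2012.

[7] J. Kallaugher, M. Kapralov and E. Price, "The sketching complexity of graph and hypergraph counting," FOCS, 2018; arXiv:1808.04995.

[8] E. Mossel and N. Ross, "Shotgun assembly of labeled graphs," arXiv:1504.07682, 2015.

[9] R. R. Nerem, M. Black, A. Vasileiou, C. Morris and Y. Wang, "The expressive power of random-feature MPNNs across graph sizes," arXiv:2610.12809, 2026.

[10] L. A. Goodman, "On the estimation of the number of classes in a population," *Annals of Mathematical Statistics*, vol. 20, 1949.

[11] B. Balle, J. Bell, A. Gascón and K. Nissim, "The privacy blanket of the shuffle model," CRYPTO, 2019.

[12] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003, Chapter 48.
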